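# What semidefinite relaxations certify: matrix-valued adversarial examples

Claude

*Autonomous unpublished manuscript*

## Abstract

Semidefinite relaxations certify the robustness of networks on which linear relaxations fail, and they can be tightened with better intermediate bounds and additional constraints. We determine where this tightening ends. Consider an attacker who replaces each input coordinate by a symmetric matrix with eigenvalues in the allowed interval, with ReLU acting on eigenvalues. We prove that the standard relaxation, given self-tightened bounds and auxiliary units, converges on every ReLU network to the worst-case margin over two kinds of attack: real symmetric matrices, and Hermitian $3\times3$ octonion matrices. Additional cuts make the limit equal to the true margin on all networks if and only if one of them fails on $2\times2$ matrices. Finally, at every fixed depth, the optimal matrix attack can be computed to any accuracy in polynomial time. This gives one efficient certificate that is as tight as every level of the converging sequence, although the limit of that sequence is NP-hard to compute.

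## 1 Introduction

A certificate of robustness is an upper bound on the margin that an attacker can achieve. The exact margin is NP-hard to compute, so efficient certificates come from convex relaxations. Raghunathan, Steinhardt and Liang [1] introduced a semidefinite program (SDP) that certifies networks on which the linear programming (LP) relaxation [2] is vacuous. They found that its strength depends heavily on bounds for the intermediate activations, and suggested that better bounds would give better certificates. Later work added further constraints [4, 5, 6, 7].

This leaves open what the method can certify in principle. When the SDP fails on a robust network, it is unclear whether more tightening would succeed or a different kind of constraint is needed. In this work, we answer this question exactly, for all ReLU networks. Our results are as follows.

1. **The limit of the relaxation is an attack.** We let the SDP compute its own intermediate bounds and use auxiliary units that do not affect the output. Its value converges to the best margin achievable by matrix-valued or octonion-matrix-valued inputs (Theorem 1). With one hidden layer, real matrices suffice. At larger depth the octonions cannot be omitted, and they make the limit NP-hard to compute (Proposition 1).

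2. **A $2\times2$ test decides which cuts close the gap.** A family of valid cuts makes the limit exact on every network if and only if some cut is violated by symmetric $2\times2$ matrices (Theorem 2).

3. **Verification against matrix attacks is complete and efficient.** At any fixed depth, one SDP computes the optimal matrix attack to accuracy $\eta$, in time polynomial in the network size and $\log(1/\eta)$ (Theorem 3). Its value is a certificate against ordinary attacks. Up to $\eta$, it is at least as tight as the relaxation in item 1 with any number of auxiliary units. Some restriction on depth is necessary unless P = NP (Proposition 2).

**Related work.** Two lines of work are closest to this one. The first studies the limits of convex verification. Salman et al. [3] identify the optimal layerwise LP and measure its gap. Zhang [8] and Azuma et al. [9] give conditions for tightness of the SDP, mainly for one hidden layer. Brown et al. [6] formulate verification exactly as a completely positive program, and [6, 7] find experimentally that nonnegativity of products is a particularly effective constraint. Mao et al. [10] show that multi-neuron LP relaxations are incomplete, but can become complete when units are added. To our knowledge, the limit of the SDP has not been characterized before.

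The second line is noncommutative optimization, where SDPs bound quantum correlations [11, 12]. Helton, Klep and McCullough [13] and Volčič [14] show that the extreme eigenvalue of a noncommutative polynomial or rational function over a linear matrix inequality is a single SDP. Theorem 3 combines their construction with rational approximation of $|t|$ [15, 16], which Telgarsky [17] applied to networks. We give a direct version with explicit size and running time. Theorem 1 needs a different argument, because the relaxation contains only second moments and no algebra is given in advance. We build the algebra from Yarotsky's squaring network [18] and then apply the representation theorem of Alfsen, Shultz and Størmer [19].

## 2 Setup

**Notation.** For a symmetric matrix $A$ and a continuous function $\varphi$, the matrix $\varphi(A)$ is obtained by applying $\varphi$ to the eigenvalues. The norm $\|A\|$ is the largest absolute eigenvalue. The Jordan product is $A\circ B=(AB+BA)/2$.

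**ReLU networks and attack model.** A network has inputs $x_1,\dots,x_d$ and units $z_1,\dots,z_N$. An *affine form* is a formal linear combination of these variables and the constant $1$. Unit $j$ computes $z_j=\mathrm{ReLU}(a_j)$, where $a_j$ is an affine form in the inputs and earlier units. The depth $L$ is the length of the longest chain of units.

The margin of an incorrect class over the true class is an affine form $f$. We absorb the clean input and the $\ell_\infty$ radius into the weights, so the worst-case margin is
$$f_{\rm real}=\max_{x\in[-1,1]^d}f(x).$$
A negative upper bound on $f_{\rm real}$ certifies robustness against that class.

**Matrix attacks.** Replace the inputs by real symmetric matrices $X_1,\dots,X_d$ of a common order, and replace $1$ by $I$. Every pre-activation is then a symmetric matrix, so its ReLU is defined. The matrices need not commute. Set
$$f_{\rm mat}=\sup\{\lambda_{\max}(f(X)):\ \|X_i\|\le1\text{ for all }i\},$$
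where the supremum is over all orders. Order one shows that $f_{\rm real}\le f_{\rm mat}$.

**Octonion attacks.** The Albert algebra $\mathbb A$ is the 27-dimensional space of Hermitian $3\times3$ octonion matrices, with product $\circ$. Each element can be diagonalized by an automorphism and has three real eigenvalues [24]. Thus ReLU, the norm and the semidefinite order are defined as for matrices. Set
$$f_{\rm oct}=\max\{\lambda_{\max}(f(X)):\ X_i\in\mathbb A,\ \|X_i\|\le1\text{ for all }i\}.$$

## 3 The semidefinite relaxation and its limit

**Key insight.** The SDP uses two kinds of fact: squares are nonnegative, and each unit satisfies certain inequalities in its own pre-activation. Both remain true for matrices, so the SDP cannot rule out a matrix attack. Conversely, auxiliary units let the SDP express each second moment as a first moment. This defines a product on affine forms. We show that it is a Jordan product, and its representations supply the attack.

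### 3.1 Tightened bounds and probes

Let $P$ be a symmetric matrix indexed by $1$, the inputs and the units. For affine forms $a,b$, write $P[ab]$ for the associated bilinear form and $P[a]$ for $P[1\cdot a]$. We define feasible sets one unit at a time. The set $\mathcal F_0$ is given by
$$P\succeq0,\qquad P[1]=1,\qquad P[x_i^2]\le1 .$$
Given $\mathcal F_{j-1}$, let $l_j$ and $u_j$ be the minimum and maximum of $P[a_j]$ over it. Then $\mathcal F_j$ consists of the matrices $P\succeq0$ with one more row and column, for $z_j$, whose restriction lies in $\mathcal F_{j-1}$ and which satisfy
$$P[z_j]\ge0,\qquad P[z_j-a_j]\ge0,\qquad P[z_j(z_j-a_j)]=0, \tag{1}$$
$$P[(a_j-l_j)(u_j-a_j)]\ge0,\qquad P[(z_j-l_j^+)(u_j^+-z_j)]\ge0. \tag{2}$$
Here $t^+=\max(t,0)$.

This is the relaxation of [1] with two changes. The bounds come from the SDP itself instead of interval arithmetic, and they are imposed on pre-activations as well as activations. One may also impose $P[Q(a_j,z_j)]\ge0$ for any polynomials $Q$ of degree at most two that are nonnegative on the graph of ReLU over $[l_j,u_j]$. The upper line of the LP is an example. Our results hold with or without these constraints.

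A *probe* is an extra unit appended after $z_N$. It does not change $f$, but its constraints can restrict the moments of earlier variables. For a sequence of probes $z_{N+1},z_{N+2},\dots$ and $n\ge N$, let
$$f^{(n)}_{\rm SDP}=\max_{P\in\mathcal F_n}P[f].$$
The sequence is *exhaustive* if every affine form with rational coefficients, including forms that involve probes, is the pre-activation of infinitely many probes. Such a sequence is obtained by enumeration.

### 3.2 The limit

**Theorem 1.** *For every ReLU network and every sequence of probes, $f^{(n)}_{\rm SDP}\ge\max(f_{\rm mat},f_{\rm oct})$ for all $n\ge N$. For every exhaustive sequence,*
$$\lim_{n\to\infty}f^{(n)}_{\rm SDP}=\max(f_{\rm mat},f_{\rm oct}).$$

The proof is in Appendix A. Thus finitely many probes can produce a certificate exactly when $f_{\rm mat}<0$ and $f_{\rm oct}<0$. The argument for the lower bound also applies to interval arithmetic, to the optimal layerwise LP of [3], and to the original SDP of [1].

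## 4 Analysis of the limit

### 4.1 Two simple examples

The example used in [1] to compare the LP and the SDP is
$$f=\mathrm{ReLU}(x_1+x_2)+\mathrm{ReLU}(x_1-x_2). \tag{3}$$
Here $f_{\rm real}=2$, and the LP gives $3$. Consider the attack
$$X_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}. \tag{4}$$
Since $(X_1\pm X_2)^2=2I$, we get $f(X)=X_1+\sqrt2\,I$, so $f_{\rm mat}\ge1+\sqrt2$.

The SDP matches this value. With $t_j=2z_j-a_j$ we have $f=x_1+(t_1+t_2)/2$, and (1) gives $P[t_1^2+t_2^2]=P[a_1^2+a_2^2]\le4$. Hence $P[f]\le1+\sqrt2$. The attack (4) accounts for the entire gap. It is the same gap as in Tsirelson's bound for the CHSH inequality [11].

The gap can also be much more serious. Let $w_1,w_2,w_3\in\mathbb R^2$ be unit vectors with sum zero, and let
$$f=\tfrac12-\sum_{j=1}^3\big|\,|w_j^\top x|-1\,\big|.$$
This needs only one hidden layer, since $||t|-1|=|t-1|+|t+1|-|t|-1$. Three numbers with sum zero have total distance at least $1$ from $\{\pm1\}$, so $f\le-\frac12$ on all of $\mathbb R^2$. But (4) gives $f(X)=\frac12I$. This classifier is constant, and no number of probes certifies it.

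### 4.2 The role of the octonions

Some polynomial identities hold for the Jordan product of matrices and fail in $\mathbb A$ [23]. A network of sufficient depth can detect the difference.

**Proposition 1.**

*(a) With one hidden layer, $f_{\rm oct}\le f_{\rm mat}$, so the limit in Theorem 1 is $f_{\rm mat}$.*

*(b) There is a network with $f_{\rm mat}\le-\frac14$ and $f_{\rm oct}\ge\frac12$. Moreover, for some constant $L_0$, it is NP-hard to distinguish $f_{\rm oct}\ge\frac12$ from $f_{\rm oct}\le-\frac14$ among networks of depth at most $L_0$ with $f_{\rm mat}\le-\frac14$.*

The proof is in Appendix B.

### 4.3 Which cuts close the gap

To go below the limit, one must add constraints that couple different units. A *rule* consists of a ReLU network with inputs $b_1,\dots,b_k$ and a polynomial $Q$ of degree at most two in its inputs and units, such that $Q\ge0$ for all $b\in[-1,1]^k$. We evaluate $Q$ on matrices using $\circ$. The rule *fails on $2\times2$ matrices* if $Q(B)\not\succeq0$ for some symmetric $2\times2$ matrices with $\|B_i\|\le1$.

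To *try* a rule on affine forms $b_1,\dots,b_k$, check whether $|P[b_i]|\le1$ for all $i$ throughout the current feasible set. If so, append the rule's units as probes fed by these forms, and impose $P[Q]\ge0$ from then on.

**Theorem 2.** *Fix a countable family of rules. Use an exhaustive sequence of probes, and try every rule on every tuple of rational affine forms infinitely often. The resulting values converge to $f_{\rm real}$ for every network if and only if at least one rule fails on $2\times2$ matrices.*

The proof is in Appendix C. For example, the product constraint $\mathrm{ReLU}(b_1)\,\mathrm{ReLU}(b_2)\ge0$ of [6, 7] fails on two rank-one projections at angle $45^\circ$. It is therefore enough by itself. So is the single linear cut stating that (3) is at most $2$.

## 5 An exact certificate against matrix attacks

We now compute $f_{\rm mat}$ directly, without probes. The first step is to replace ReLU by a rational function.

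**Lemma 1** (cf. [15, 16]). *For $R\ge2$ and $0<\delta\le\frac12$, one can compute $K=O(\log^2(R/\delta))$ pairs of rationals $0<\alpha_k\le\tau_k$, of bit length $O(\log(R/\delta))$, such that*
$$r(t)=\frac t2+\sum_{k=1}^K\alpha_k\frac{t^2}{t^2+\tau_k^2}$$
*is within $\delta$ of $\mathrm{ReLU}(t)$ on $[-R,R]$. Moreover, $\|r(A)-r(B)\|\le(K+1)\|A-B\|$ for all bounded self-adjoint $A,B$.*

Write $\tilde a(X)$ for the value of an affine form $a$ when every ReLU is replaced by $r$. We will maximize $\langle e,\tilde f(X)e\rangle$ over attacks $X$ and unit vectors $e$.

### 5.1 One hidden layer

For a symmetric matrix $A$ and a vector $v$, the equations
$$Aq_k=\tau_kp_k,\qquad Ap_k=\tau_k(v-q_k) \tag{5}$$
have the unique solution $q_k=\tau_k^2(A^2+\tau_k^2)^{-1}v$ and $p_k=\tau_kA(A^2+\tau_k^2)^{-1}v$. Both vectors have norm at most $\|v\|$, and
$$r(A)v=\tfrac12Av+\sum_k\alpha_k(v-q_k). \tag{6}$$

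With one hidden layer, each pre-activation $A$ is affine in $X$. Introduce a symbol $e$, and for each unit introduce $2K$ symbols $p_k,q_k$ subject to (5) with $v=e$. Each equation then has the form $E=0$ for an *expression*
$$E=\sum_w c_w\,w+\sum_{i,w}c_{iw}\,X_iw,$$
where $w$ ranges over symbols. By (6), $\tilde f(X)e$ is also an expression, which we call $E_f$.

We use symmetric matrix variables $P,Y_1,\dots,Y_d$ indexed by symbols. Their entries stand for $P_{vw}=\langle v,w\rangle$ and $(Y_i)_{vw}=\langle v,X_iw\rangle$. Define $\langle v,E\rangle=\sum_wc_wP_{vw}+\sum_{i,w}c_{iw}(Y_i)_{vw}$. The program is
$$\begin{aligned}\max\quad&\langle e,E_f\rangle\\ \text{s.t.}\quad&\langle v,E\rangle=0\ \text{ for every symbol $v$ and equation $E=0$}&&\text{(network constraints)}\\ &-P\preceq Y_i\preceq P\ \text{ for every }i&&\text{(input constraints)}\\ &P_{ee}=1,\quad P_{ww}\le1\ \text{ for every }w&&\text{(normalization).}\end{aligned} \tag{7}$$

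### 5.2 Multi-layer networks

In a deeper network, the products $Av$, $Ap_k$ and $Aq_k$ are expanded recursively. The procedure $\mathrm{Apply}(a,v)$ takes an affine form and a symbol and returns an expression. It acts term by term on $a$, with $\mathrm{Apply}(1,v)=v$ and $\mathrm{Apply}(x_i,v)=X_iv$. A call to $\mathrm{Apply}(z_j,v)$ creates $2K$ fresh symbols, records the equations
$$\mathrm{Apply}(a_j,q_k)=\tau_kp_k,\qquad \mathrm{Apply}(a_j,p_k)=\tau_k(v-q_k),$$
and returns $\frac12\mathrm{Apply}(a_j,v)+\sum_k\alpha_k(v-q_k)$. We use (7) with $E_f=\mathrm{Apply}(f,e)$ and all recorded equations.

**Theorem 3.** *Consider a network with $N$ units and depth $L\ge1$. Let $\kappa\ge2$ bound the sum of the absolute coefficients of $f$ and of each $a_j$. For $0<\eta\le\frac12$ and a universal constant $C$, put*
$$D=\big(CNL^2\log^2(L\kappa/\eta)\big)^L.$$
*For a suitable choice of $r$, program (7) has at most $D$ symbols and its value is within $\eta$ of $f_{\rm mat}$.*

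*For rational weights, one can compute a number $U$ and symmetric matrices $X_i$ of order at most $D$, with $\|X_i\|\le1$, such that*
$$U-\eta\le\lambda_{\max}(f(X))\le f_{\rm mat}\le U.$$
*The running time is polynomial in $D$ and the length of the input.*

The proof is in Appendix D. Together with Theorem 1, it gives
$$f_{\rm real}\le U\le f^{(n)}_{\rm SDP}+\eta\qquad\text{for every $n$ and every choice of probes.}$$
In contrast, computing $f_{\rm real}$ is NP-hard already for $L=1$, since maximizing $\sum_{ij\in E}|x_i-x_j|$ over the edges of a graph is Max-Cut. For matrix attacks, hardness returns when the depth is unbounded.

**Proposition 2.** *When the depth is part of the input, approximating $f_{\rm mat}$ within $\frac18$ is NP-hard.*

The proof is in Appendix E.

## 6 Discussion

A failure of the SDP can now be diagnosed. If a matrix or octonion attack succeeds, no tightening or probe will help, and a constraint of the kind in Section 4.3 is needed. If both margins are negative, finitely many probes suffice. A matrix attack is an obstruction to certification, and need not correspond to an ordinary adversarial example.

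Theorems 1 and 3 hold for $\ell_2$ attacks with the same proofs. The input constraints become $\sum_iP[x_i^2]\le1$ and $\sum_iX_i^2\preceq I$. In (7) they become $\begin{pmatrix}P&Y\\Y^\top&I_d\otimes P\end{pmatrix}\succeq0$, where $Y=(Y_1\ \cdots\ Y_d)$.

Our results have two limitations. Theorems 1 and 2 give no rate of convergence. Program (7) is large even with one hidden layer, and we have not implemented it. It would be useful to measure how much of the gap on adversarially trained networks is explained by small matrix attacks, which can be searched for by gradient ascent.

## A Proof of Theorem 1

We first turn attacks into feasible points, and then turn the limiting feasible set into attacks.

A *JB-algebra* is a real Banach space with a commutative bilinear product $\circ$ and a unit, such that
$$a\circ(a^2\circ b)=a^2\circ(a\circ b),\qquad \|a\circ b\|\le\|a\|\|b\|,\qquad \|a\|^2=\|a^2\|\le\|a^2+b^2\|.$$
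The first condition is the Jordan identity. We use three standard facts [20, Chapter 1]. There is a continuous functional calculus, preserved by unital homomorphisms. An element $b$ with $\|b\|\le1$ is positive exactly when $\|1-b\|\le1$. Positive square roots are unique. We also use the following result.

**Representation theorem** [19]. *For every element $a$ of a JB-algebra, $\|a\|=\sup_\pi\|\pi(a)\|$. Here $\pi$ ranges over unital Jordan homomorphisms into $\mathbb A$ or into the bounded self-adjoint operators on a Hilbert space.*

**Part 1: Attacks are feasible.** Fix a matrix or octonion attack $X$. A *state* is a linear functional $\omega$ that is nonnegative on positive elements and has $\omega(I)=1$. The extreme values of $\omega(A)$ over states are the extreme eigenvalues of $A$. Define
$$P_\omega[ab]=\omega(a(X)\circ b(X)).$$
Squares are positive, so $P_\omega\succeq0$, and the constraints of $\mathcal F_0$ hold.

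Suppose that $P_\omega$ restricts to an element of $\mathcal F_{j-1}$ for every $\omega$. Then $l_j\le\omega(a_j(X))\le u_j$ for every $\omega$, so the eigenvalues of $a_j(X)$ lie in $[l_j,u_j]$. Each constraint on unit $j$ asks that $\omega(\varphi(a_j(X)))$ be nonnegative or zero, for a function $\varphi$ that is respectively nonnegative or zero on this interval. These constraints therefore hold. By induction $P_\omega$ is feasible at every level. Maximizing over $\omega$ gives $f_{\rm SDP}^{(n)}\ge\lambda_{\max}(f(X))$.

**Part 2: The limiting feasible set.** Assume now that the probes are exhaustive. Each $\mathcal F_n$ is nonempty and closed. It is bounded because (1) and Cauchy–Schwarz give $P[z_j^2]\le P[a_j^2]$.

Let $\Omega$ be the set of infinite matrices whose restrictions lie in every $\mathcal F_n$. It is compact under entrywise convergence. A diagonal subsequence of maximizers shows that, for every affine form $a$,
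$$\max_{P\in\mathcal F_n}P[a]\ \downarrow\ \max_{P\in\Omega}P[a]. \tag{8}$$
Write $\|a\|=\max_{P\in\Omega}|P[a]|$. We establish two properties of $\Omega$.

*Second moments are bounded by first moments.* Let $a$ be rational, and let $[l,u]$ be the range of $P[a]$ on $\Omega$. The form $a$ is the pre-activation of infinitely many probes, and by (8) their bounds converge to $l$ and $u$. Passing to the limit in (2) gives $P[a^2]\le(l+u)P[a]-lu$. The right side is affine in $P[a]$, and equals $l^2$ and $u^2$ at the endpoints. Hence
$$0\le P[a^2]\le\|a\|^2\qquad\text{for all }P\in\Omega. \tag{9}$$
By continuity in the coefficients, (9) holds for all affine forms.

*Second moments are limits of first moments.* Let $b_0$ be rational with $\|b_0\|\le1$. Choose a probe $z$ with pre-activation $b_0$, and put $t=2z-b_0$. By (1) and (9), $P[t]\ge0$ and $P[t]^2\le P[t^2]=P[b_0^2]\le1$. Thus $b_1=2t-1$ is rational, $\|b_1\|\le1$, and
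$$P[b_0^2]=\tfrac14P[2b_1+1]+\tfrac14P[b_1^2].$$
Repeating the construction gives forms $b_2,b_3,\dots$ with
$$\Big|P[b_0^2]-P\Big[\sum_{k=1}^m4^{-k}(2b_k+1)\Big]\Big|\le4^{-m}\qquad\text{for all }P\in\Omega. \tag{10}$$

**Part 3: Recovering an attack.** Identify each form $a$ with the function $P\mapsto P[a]$, and let $V$ be the closure of these functions in $C(\Omega)$. Define
$$(a\circ b)(P)=P[ab].$$
By (10), scaling, density and polarization, this function lies in $V$. By (9) and Cauchy–Schwarz, $\|a\circ b\|\le\|a\|\|b\|$. The product therefore depends only on the functions $a$ and $b$, and it extends continuously to $V$. It satisfies the hypotheses of the next lemma, which is proved in Section A.1.

**Lemma 2.** *Let $\Omega$ be a compact Hausdorff space and let $V\subseteq C(\Omega)$ be a closed subspace containing $1$. Suppose $V$ has a commutative bilinear product $\circ$ with unit $1$, such that $0\le a\circ a\le\|a\|^2$ pointwise for every $a$. Then $V$ is a JB-algebra.*

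By the norm criterion for positivity, the positive elements of $V$ are the pointwise nonnegative ones. By (1), the element $t_j=2z_j-a_j$ is positive and $t_j\circ t_j=a_j\circ a_j$. Uniqueness of square roots gives $t_j=|a_j|$, that is,
$$z_j=\mathrm{ReLU}(a_j)\quad\text{in the functional calculus of }V. \tag{11}$$

Let $\pi$ be a homomorphism as in the representation theorem, and put $X_i=\pi(x_i)$. Then $\|X_i\|\le1$, and (11) gives $\pi(f)=f(X)$. Choose a constant $c$ with $f+c\ge0$ on $\Omega$. By (8),
$$\lim_nf^{(n)}_{\rm SDP}+c=\|f+c\|=\sup_\pi\|f(X)+cI\|.$$
Each $f(X)+cI$ is positive, so its norm is the top of its spectrum. For maps into $\mathbb A$ this is at most $f_{\rm oct}+c$. For operators it is at most $f_{\rm mat}+c$, by Part 2 of Appendix D, which does not use Theorem 1. ∎

### A.1 Proof of Lemma 2

The lemma is classical for power-associative products [20, Chapter 2], and is a real analogue of the nonassociative Vidav–Palmer theorem [22]. We include a full proof, using order derivations [21].

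**Norm conditions.** For each $\omega\in\Omega$, the form $(a,b)\mapsto(a\circ b)(\omega)$ is positive semidefinite. Cauchy–Schwarz gives $\|a\circ b\|\le\|a\|\|b\|$ and $a(\omega)^2\le(a\circ a)(\omega)$. All the norm conditions follow. It remains to prove the Jordan identity.

**Order derivations.** In this proof, positive means pointwise nonnegative. Let $\mathfrak g$ be the closed linear space of bounded operators $S$ on $V$ such that
$$b\ge0\ \text{ and }\ b(\omega)=0\quad\Longrightarrow\quad(Sb)(\omega)=0.$$
We claim that $S\in\mathfrak g$ exactly when $e^{tS}$ preserves positivity for all real $t$.

If $e^{tS}$ preserves positivity, then $t\mapsto(e^{tS}b)(\omega)$ has a minimum at zero, so $(Sb)(\omega)=0$. Conversely, let $S\in\mathfrak g$ and $|t|\|S\|<1$. If $b$ has minimum $-\mu<0$ at $\omega$, then $(S(b+\mu))(\omega)=0$. Hence
$$((I-tS)b)(\omega)=-\mu+t\mu\,(S1)(\omega)<0.$$
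Thus $(I-tS)^{-1}$ preserves positivity. So does $e^{tS}=\lim_n(I-tS/n)^{-n}$, for every $t$.

By the claim, $\mathfrak g$ is invariant under conjugation by $e^{tS}$ for $S\in\mathfrak g$. Differentiating shows that it is closed under commutators.

Let $\mathfrak k=\{S\in\mathfrak g:S1=0\}$. For $S\in\mathfrak k$, the maps $e^{\pm tS}$ are positive and unital, so they are isometries. It follows that any solution of $y'=S(t)y$ with $S(t)\in\mathfrak k$ has constant norm, because $y(t+h)=e^{hS(t)}y(t)+o(h)$.

Write $M_ab=a\circ b$. If $0\le b\le1$, the hypothesis applied to $2b-1$ gives $b\circ b\le b$. So $b(\omega)=0$ implies $(b\circ b)(\omega)=0$, and then $(a\circ b)(\omega)=0$ by Cauchy–Schwarz. Therefore $M_a\in\mathfrak g$. By commutativity, $[M_a,M_b]\in\mathfrak k$.

**Rigidity.** *If $T:V\times V\to V$ is bounded, symmetric and bilinear, and $T(a,\cdot)\in\mathfrak k$ for all $a$, then $T=0$.*

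To see this, solve $x'=T(x,x)$ with $x(0)=a$. The norm of $x$ is constant, so the solution exists for all time. Both $x'$ and $x+tx'$ solve $y'=2T(x,y)$, so they also have constant norm. Hence, for all $t>0$,
$$t\|T(a,a)\|=\|tx'(t)\|\le\|x(t)+tx'(t)\|+\|x(t)\|=2\|a\|.$$
This forces $T(a,a)=0$, and polarization gives $T=0$.

**The Jordan identity.** We apply rigidity twice. For $S\in\mathfrak k$, let
$$T(a,b)=S(a\circ b)-(Sa)\circ b-a\circ(Sb).$$
The operator $T(a,\cdot)=[S,M_a]-M_{Sa}$ lies in $\mathfrak g$ and annihilates $1$. So $T=0$, and every $S\in\mathfrak k$ is a derivation.

Next define
$$J(a,b,c)=[M_a,M_{b\circ c}]+[M_b,M_{c\circ a}]+[M_c,M_{a\circ b}]\in\mathfrak k.$$
Expanding, with $S=[M_c,M_w]$, gives
$$J(a,b,c)w-J(a,b,w)c=S(a\circ b)-(Sa)\circ b-a\circ(Sb)=0.$$
For fixed $a,b$, the map $(c,w)\mapsto J(a,b,c)w$ is therefore symmetric, and it vanishes by rigidity. Finally, $J(a,a,a)=3[M_a,M_{a\circ a}]=0$ is the Jordan identity. ∎

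## B Proof of Proposition 1

**Part 1: One hidden layer.** Write $A\in\mathbb A$ in block form, with corner $\alpha\in\mathbb R$, column $u\in\mathbb O^2=\mathbb R^{16}$ and lower $2\times2$ block $B$. Left multiplication by $B$ is a real symmetric matrix $\hat B$ of order 16. Define the linear unital map
$$A\mapsto\hat A=\begin{pmatrix}\alpha&u^\top\\u&\hat B\end{pmatrix}.$$
Put $\Delta=B_{11}B_{22}-|B_{12}|^2$ and $H=(\operatorname{tr}B)I-\hat B$. The octonion identity $\bar s(st)=|s|^2t$ gives $\hat BH=\Delta I$. The formulas for the cubic determinant and the inverse in $\mathbb A$ read
$$\det A=\alpha\Delta-u^\top Hu,\qquad (A^{-1})_{11}=\Delta/\det A.$$

If $A\succ0$, then $\det A$, $\Delta$ and $\operatorname{tr}B$ are positive. Hence $\hat B\succ0$, and its Schur complement in $\hat A$ is $\det A/\Delta>0$. It follows that $\hat A\succ0$ and $(\hat A^{-1})_{11}=(A^{-1})_{11}$.

The first conclusion shows that the map does not increase norms. Applying the second to $tI-A$ for large $t$ and expanding in $1/t$ shows that $(\hat A^k)_{11}=(A^k)_{11}$ for all $k$ and all $A$. Polynomial approximation then gives $\mathrm{ReLU}(\hat A)_{11}=\mathrm{ReLU}(A)_{11}$.

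Given an octonion attack $X$, apply an automorphism so that $f(X)_{11}=\lambda_{\max}(f(X))$. With one hidden layer, every pre-activation is affine in $X$, so $f(\hat X)_{11}=f(X)_{11}$. This proves (a).

**Part 2: Separation.** Glennie [23] gives a homogeneous Jordan polynomial $G$ in three variables that vanishes on symmetric matrices of every order and does not vanish identically on $\mathbb A$. Scale it so that the maximum of $\|G^2\|$ over octonion attacks is $1$.

By polarization, $G^2$ is computed by affine operations and squarings. Replace each squaring by a piecewise linear approximation on a large enough interval. A subnetwork with one input acts through the functional calculus, and $\|A^2-B^2\|\le\|A+B\|\|A-B\|$. We therefore obtain a rational ReLU network $g$ within $\frac1{12}$ of $G^2-\frac13$ on all matrix and octonion attacks. It satisfies
$$g_{\rm mat}\le-\tfrac14,\qquad \tfrac12\le g_{\rm oct}\le\tfrac34.$$

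**Part 3: Hardness.** For $k\ge4$, it is NP-hard to distinguish $k$-colorable graphs from graphs that are not $\big(\binom{k}{\lfloor k/2\rfloor}-1\big)$-colorable [25]. Fix $k$ so that this number is at least $(1+8k)^{27}$. Given a graph with edge set $E$, let
$$f(x,y)=g(y)-2k\sum_{ij\in E}\mathrm{ReLU}\big(\tfrac1k-|x_i-x_j|\big).$$
The depth is constant. Each term of the sum is positive semidefinite, so $f_{\rm mat}\le-\frac14$.

If the graph has a proper coloring $c_i\in\{1,\dots,k\}$, the inputs $X_i=(c_i/k)I$ make the sum vanish. Then $f_{\rm oct}\ge\frac12$.

In the other case, cover the unit ball of $\mathbb A$ by at most $(1+8k)^{27}$ balls of radius $1/(4k)$, using the usual volume bound. For any octonion attack, some edge $ij$ has $X_i$ and $X_j$ in the same ball, since otherwise the balls would color the graph. This edge subtracts at least $I$. Hence $f_{\rm oct}\le\frac34-1=-\frac14$. ∎

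## C Proof of Theorem 2

**Part 1: Necessity.** Suppose no rule fails on $2\times2$ matrices. Run the induction in Part 1 of Appendix A with a $2\times2$ attack $X$. Whenever a rule is applied, its test guarantees $\|b_i(X)\|\le1$. Then $Q(b(X))\succeq0$, and every $P_\omega$ remains feasible. On the network (3), the limit is at least $1+\sqrt2>f_{\rm real}$.

**Part 2: Sufficiency.** Suppose the rule $Q$ fails at $2\times2$ matrices $B_1,\dots,B_k$. Real inputs remain feasible, so the limit is at least $f_{\rm real}$. Parts 2 and 3 of Appendix A apply to the smaller feasible sets, and give a JB-algebra $V$ satisfying (8) and (11).

By (8), every rational tuple with $\|b_i\|<1$ eventually passes the test. By (11), the resulting constraint says that $Q(b)\ge0$ in $V$. Approximating each ReLU by a polynomial shows that $Q(b)$ is a limit of Jordan polynomials in $b$, uniformly over the unit balls of all JB-algebras. In particular it is continuous, so $Q(b)\ge0$ for all $b_i$ in the unit ball of $V$.

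We pass to the bidual $W=V^{**}$, using standard facts from [20, Chapter 2]. It is a JB-algebra with a bounded Borel functional calculus, and its projections span a norm-dense subspace. The unit ball of $V$ is $\sigma$-strongly dense in that of $W$ (Kaplansky's theorem). In this topology, the product is jointly continuous on bounded sets and the positive cone is closed. Hence $Q(b)\ge0$ for all $b_i$ in the unit ball of $W$.

Suppose $V$ is not associative. Then $W$ has a noncentral projection $p$. Put $\sigma=2p-1$. By the Peirce decomposition, there is $y\ne0$ with $\sigma\circ y=0$. This condition says that the automorphism $2M_\sigma^2-I$ sends $y$ to $-y$. It therefore also holds for $s=\operatorname{sign}(y)$, which satisfies $s^3=s\ne0$.

Put $h=s^2$ and $t=\sigma\circ h$. By the Shirshov–Cohn theorem, we may compute with $\sigma$ and $s$ in an associative algebra, where they anticommute. This gives
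$$h^2=s^2=t^2=h,\qquad h\circ s=s,\qquad h\circ t=t,\qquad s\circ t=0.$$
So $h,s,t$ span a copy of the symmetric $2\times2$ matrices. Let $b_i$ be the image of $B_i$ in this copy. Then $Q(b)$ is the orthogonal sum of the image of $Q(B)$ and $Q(0)(1-h)$. It is not positive, which is a contradiction.

Thus $V$ is associative, and so is isometrically isomorphic to an algebra of continuous real functions [20, Chapter 1]. The homomorphisms in Part 3 of Appendix A can then be taken into $\mathbb R$. Each gives an ordinary input, so the limit is at most $f_{\rm real}$. ∎

## D Proof of Theorem 3

We bound the size of (7), show that it is exact for $\tilde f$, and then bound the running time. Lemma 1 is proved in Section D.1.

**Part 1: Approximation and size.** Let the $X_i$ be self-adjoint contractions on a real Hilbert space. All pre-activations of the ReLU network have norm at most $R=\kappa^L$. Choose $r$ by Lemma 1. If $\varepsilon_\ell$ bounds $\|\tilde z_j(X)-z_j(X)\|$ over units of depth at most $\ell$, we may take $\varepsilon_0=0$ and $\varepsilon_\ell=\delta+(K+1)\kappa\,\varepsilon_{\ell-1}$. Hence
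$$\|\tilde f(X)-f(X)\|\le\delta\,((K+1)\kappa)^L.$$
Take $\log(1/\delta)$ to be a large constant times $L\log(L\kappa/\eta)$. The error is then at most $\eta/8$, and $K=O(L^2\log^2(L\kappa/\eta))$.

Let $n_\ell$ be the largest number of symbols created by applying a form whose units have depth at most $\ell$. Then $n_0=0$ and $n_\ell\le N(2K+(2K+1)n_{\ell-1})$. The total number of symbols is at most $n_L+1\le(N(2K+1))^L\le D$.

**Part 2: Exactness.** Given $X$ and a unit vector $e$, assign a vector to each symbol by solving (5) with $A=\tilde a_j(X)$. All these vectors have norm at most one. Their inner products $\langle v,w\rangle$ and $\langle v,X_iw\rangle$ are feasible for (7), with objective $\langle e,\tilde f(X)e\rangle$.

Conversely, take a feasible point. The input constraints imply $P\succeq0$, so $P$ is the Gram matrix of vectors that span a space of dimension at most $D$. Since $-P\preceq Y_i\preceq P$, we have $\ker P\subseteq\ker Y_i$. So $Y_i$ defines a symmetric contraction $X_i$ on this space, with $(Y_i)_{vw}=\langle v,X_iw\rangle$.

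For each recorded equation $E=0$, the vector $E$ is orthogonal to a spanning set, so it vanishes. By uniqueness in (5) and induction on depth, $\mathrm{Apply}(a,v)$ evaluates to $\tilde a(X)v$. The objective is therefore $\langle e,\tilde f(X)e\rangle$.

Thus the value of (7) is the optimum for $\tilde f$ over all real Hilbert spaces, and this optimum is attained in dimension at most $D$. It is within $\eta/8$ of $f_{\rm mat}$. Letting $\eta\to0$ shows that operators achieve no more than $f_{\rm mat}$ on the ReLU network, as used in Appendix A. Complex Hilbert spaces are covered by viewing them as real ones.

**Part 3: Running time.** Program (7) has no interior, so we solve a slight enlargement. We first show that approximate solutions of the equations suffice.

Suppose every recorded equation holds with residual of norm at most $\beta$. If the two equations (5) have residuals $\rho_1,\rho_2$, then
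$$(A^2+\tau_k^2)q_k-\tau_k^2v=A\rho_1+\tau_k\rho_2.$$
So $q_k$ is within $(\|\rho_1\|+\|\rho_2\|)/\tau_k$ of its exact value. Let $\gamma_\ell$ be the largest value of $\|\mathrm{Apply}(a,v)-\tilde a(X)v\|$ over calls in which $a$ is $f$ or a pre-activation and involves only units of depth at most $\ell$. Using $\alpha_k\le\tau_k$, we get $\gamma_0=0$ and $\gamma_\ell\le3K\kappa(\beta+\gamma_{\ell-1})$. Hence
$$\|E_f-\tilde f(X)e\|\le(6K\kappa)^L\beta. \tag{12}$$

Let $\Gamma\ge1$ bound the sum of the absolute coefficients of each expression in (7). We can choose it with polynomial bit length. For small $\mu>0$, consider the set
$$P\succeq\mu I,\quad -P\preceq Y_i\preceq P,\quad P_{ww}\le2,\quad |P_{ee}-1|\le3\mu,\quad |\langle v,E\rangle|\le3\Gamma\mu.$$
All entries are at most $2D$ in absolute value, and the set has a polynomial-time separation oracle. For every feasible $(P,Y)$ of (7), it contains the Frobenius ball of radius $\mu/2$ around $(P+2\mu I,Y)$. The ellipsoid method [26] therefore finds a point in this set whose objective $U_0$ is at least the value of (7) minus $3\Gamma\mu$. The time is polynomial in $D$, the input length and $\log(1/\mu)$.

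Realize the symbols as the columns of $P^{1/2}$, and put $X_i=P^{-1/2}Y_iP^{-1/2}$. These are symmetric contractions. Since $P\succeq\mu I$, each residual has norm at most $\beta=3\Gamma\sqrt{D\mu}$. Also $|\|e\|^2-1|\le3\mu$ and $\|\tilde f(X)\|\le\kappa^{L+1}+1$. By (12), some $\mu$ of polynomial bit length gives
$$f_{\rm mat}\le U_0+\eta/4,\qquad \lambda_{\max}(\tilde f(X))\ge U_0-\eta/8.$$

By Lemma 1, $\tilde f$ is $\kappa((K+1)\kappa)^L$-Lipschitz in $\max_i\|X_i\|$. We can therefore shrink and round the $X_i$ to rational contractions of polynomial bit length, losing at most $\eta/8$. Passing from $\tilde f$ to $f$ loses at most another $\eta/8$. Set $U=U_0+\eta/2$. ∎

### D.1 Proof of Lemma 1

Let $h=1/\log(R/\delta)$. For $k\in\mathbb Z$, put $\tau_k=e^{kh}$ and $\alpha_k=h\tau_k/\pi$. For $t\ne0$,
$$\sum_{k\in\mathbb Z}\alpha_k\frac{t^2}{t^2+\tau_k^2}=\frac{|t|}2\cdot\frac h\pi\sum_{k\in\mathbb Z}\operatorname{sech}(kh-\log|t|).$$
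Poisson summation gives
$$\frac h\pi\sum_{k}\operatorname{sech}(kh-y)=1+2\sum_{m\ge1}\operatorname{sech}(\pi^2m/h)\cos(2\pi my/h)=1+O(\delta/R).$$
So the full sum is $|t|/2+O(\delta)$ on $[-R,R]$.

The $k$th term is at most $(h/\pi)\min(\tau_k,R^2/\tau_k)$. The terms with $\tau_k\notin[\delta,R^2/\delta]$ therefore contribute $O(\delta)$, and $O(\log^2(R/\delta))$ terms remain. Rounding their coefficients and decreasing $\delta$ by a constant factor proves the first claim.

For the second claim, write $A^2(A^2+\tau^2)^{-1}=I-\tau\operatorname{Im}(A-i\tau)^{-1}$. By the resolvent identity, this map is $(1/\tau)$-Lipschitz in operator norm. Since $\alpha_k\le\tau_k$, each of the $K$ terms of the sum in $r$ is 1-Lipschitz. ∎

## E Proof of Proposition 2

We reduce from Max-Cut, using depth to force the inputs to nearly commute. Take a graph with $d$ vertices, $m\ge1$ edges and maximum cut $\mathrm{OPT}$. Let $c(X)=\sum_{ij\in E}(I-X_i\circ X_j)/2$. Let $\rho$ range over the expressions $I-X_i^2$ and $X_iX_j-X_jX_i$. With $\beta=1/(md^2\,2^{d+4})$, define
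$$R_0=\sum_\rho\rho^\top\rho,\qquad R_{t+1}=R_t+\sum_iX_iR_tX_i,\qquad F=c(X)-\frac m{\beta^2}R_{2d}.$$

**Part 1: The value of $F$.** Inputs in $\{\pm1\}^d$ show that $F_{\rm mat}\ge\mathrm{OPT}$. Conversely, suppose $\langle e,F(X)e\rangle\ge0$ for an attack $X$ and a unit vector $e$. Since $c(X)\preceq mI$, we have $\|\rho\,we\|\le\beta$ for every $\rho$ and every product $w$ of at most $2d$ inputs.

For $s\in\{\pm1\}^d$, let $\Pi_s=\prod_{i=1}^d(I+s_iX_i)/2$, taken in increasing order, and let $\mu_s=\langle e,\Pi_se\rangle$. The matrix $\Pi_s^\top\Pi_s$ is an average of signed products of length at most $2d$. Sorting each product and cancelling squares turns this average into $\Pi_s$. Each product needs at most $2d^2$ steps, and each step changes its action on $e$ by at most $\beta$. Therefore
$$\mu_s\ge\|\Pi_se\|^2-2d^2\beta\ge-2d^2\beta.$$
Expanding $\Pi_s$ gives $\sum_s\mu_s=1$ and $\sum_s\mu_sc(s)=\langle e,c(X)e\rangle$. Hence
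$$F_{\rm mat}\le\mathrm{OPT}+m\,2^{d+1}d^2\beta=\mathrm{OPT}+\tfrac18.$$

**Part 2: Computing $F$ by a network.** We have the identities
$$ABA=2A\circ(A\circ B)-A^2\circ B,$$
$$(AB-BA)^\top(AB-BA)=AB^2A+BA^2B-2A\circ(BAB).$$
So $F$ is computed by polynomially many affine operations and squarings, with all intermediate norms at most $2^{\mathrm{poly}(d)}$. Errors in this computation are amplified by a factor of at most $2^{\mathrm{poly}(d)}$.

The recursion behind (10) approximates squaring on $[-1,1]$ to accuracy $4^{-n}$ with $n$ ReLU units. Rescaling it and taking $n$ polynomially large gives a polynomial-size network $f$ with $\|f(X)-F(X)\|\le\frac18$ for every matrix attack. Then $|f_{\rm mat}-\mathrm{OPT}|\le\frac14$, so an estimate of $f_{\rm mat}$ within $\frac18$ determines the integer $\mathrm{OPT}$. ∎
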